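\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{assum}{A\hspace{-3pt}}
\newtheorem{assumb}{B\hspace{-3pt}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbb{E}^{\mathcal{F}_k}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\Vz}{\mathrm{V}_0}
\newcommand{\ttheta}{\tilde{\theta}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\nl}[1]{\|#1\|_{L^2}}

\title{A Short Finite Time Analysis of Linear Two-timescale\\
Stochastic Approximation with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear two-timescale stochastic approximation, the mean square error of each iterate is bounded by a transient term plus a multiple of its own step size. Kaledin, Moulines, Naumov, Tadic and Wai (2020) proved this for martingale and for Markovian noise, with general step sizes and no projection. We give a self-contained proof of about three pages. It needs no cross-covariance estimate, no recursively defined change of basis and no unrolled sums. One inequality, obtained by expanding a square, is applied three times. Two applications bound both errors by the fast step size. The third, made after subtracting a small multiple of the fast iterate from the slow one, gives the slow rate. Markovian noise is reduced to the same argument by one shift of the iterates.
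\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, two timescales, Markovian noise, Poisson equation

\section{Introduction}

Stochastic approximation (SA), which goes back to \citet{rm}, solves an equation from noisy evaluations. Several policy evaluation methods in reinforcement learning, including the gradient temporal difference algorithms of \citet{sutton}, run two linear SA recursions at different speeds. They are instances of the two-timescale scheme of \citet{borkar}:
\begin{equation}\label{eq:scheme}
\begin{aligned}
\theta_{k+1}&=\theta_k+\beta_k\{\widetilde b_1(X_{k+1})-\widetilde A_{11}(X_{k+1})\theta_k-\widetilde A_{12}(X_{k+1})w_k\},\\
w_{k+1}&=w_k+\gamma_k\{\widetilde b_2(X_{k+1})-\widetilde A_{21}(X_{k+1})\theta_k-\widetilde A_{22}(X_{k+1})w_k\}.
\end{aligned}
\end{equation}
Here $(X_k)$ is a Markov chain and $\beta_k/\gamma_k$ is small, so that $\theta_k\in\R^{d_\theta}$ is the slow iterate and $w_k\in\R^{d_w}$ is the fast one.

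\citet{kt} showed that the slow and fast mean square errors are asymptotically of order $\beta_k$ and $\gamma_k$. \citet{kaledin} obtained these rates at every iteration, for martingale and for Markovian noise. The difficulty is that the slow recursion is driven by the fast error, and bounding this input by its size gives only $\mathcal O(\gamma_k)$ for the slow iterate. \citet{kaledin}, and later \citet{haque} and \citet{kwon}, recover the missing factor $\beta_k/\gamma_k$ from a recursion for the cross-covariance of the two errors. Our purpose is to prove the two main theorems of \citet{kaledin} without that recursion.

\paragraph{Contributions} The proof has three parts.
\begin{itemize}
\item \emph{Stability from one scalar recursion} -- The larger of the two mean square errors satisfies a closed one-step inequality. This gives stability and the fast rate (Proposition~\ref{prop:crude}).
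\item \emph{Slow rate from a cancellation} -- Subtracting $(\beta_k/\gamma_k)A_{12}A_{22}^{-1}(w_k-w^\star)$ from $\theta_k$ cancels the fast input. By the first part, the subtracted term already has mean square of order $(\beta_k/\gamma_k)^2\gamma_k=\mathcal O(\beta_k)$ (Proposition~\ref{prop:slow}).
\item \emph{One argument for both noise models} -- The first two parts tolerate a conditional bias of order $\gamma_k$ in the noise. A shift of the iterates puts Markovian noise in this form (Proposition~\ref{prop:shift}).
\end{itemize}
Section~\ref{sec:sa} states the results and says where the ingredients come from. Section~\ref{sec:proof} contains the entire proof.

\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean norm and its operator norm. For positive definite $P,Q$, put $\|v\|_Q=(v^\top Qv)^{1/2}$, $\|A\|_{P,Q}=\max_{\|v\|_P=1}\|Av\|_Q$ and $\|A\|_Q=\|A\|_{Q,Q}$. A matrix is Hurwitz if its eigenvalues lie in the open left half-plane. All processes are adapted to a filtration $(\mathcal F_k)$, and $\Ek$ is the conditional expectation given $\mathcal F_k$.

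\section{Linear Two-timescale SA Scheme}\label{sec:sa}

Let $b_i,A_{ij}$ be the stationary means of $\widetilde b_i,\widetilde A_{ij}$. Separating the means from the noise turns \eqref{eq:scheme} into
\begin{equation}\label{eq:sa}
\begin{aligned}
\theta_{k+1}&=\theta_k+\beta_k(b_1-A_{11}\theta_k-A_{12}w_k+V_{k+1}),\\
w_{k+1}&=w_k+\gamma_k(b_2-A_{21}\theta_k-A_{22}w_k+W_{k+1}).
\end{aligned}
\end{equation}
We keep the labels that \citet{kaledin} give to the assumptions.

\begin{assum}
Both $-A_{22}$ and $-\Delta$ are Hurwitz, where $\Delta:=A_{11}-A_{12}A_{22}^{-1}A_{21}$.
\end{assum}

The equations $A_{i1}\theta+A_{i2}w=b_i$, $i=1,2$, then have a unique solution $(\theta^\star,w^\star)$. The slow error, the tracking error and the initial error are
\[
\ttheta_k:=\theta_k-\theta^\star,\qquad
\hw_k:=w_k-A_{22}^{-1}(b_2-A_{21}\theta_k),\qquad
\Vz:=\E[\|\theta_0-\theta^\star\|^2+\|w_0-w^\star\|^2].
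\]
We may suppose that $\Vz<\infty$.

If $-B$ is Hurwitz, then $Q=\int_0^\infty e^{-sB^\top}e^{-sB}\,ds$ is positive definite and solves $B^\top Q+QB=\Id$. Let $Q_\Delta,Q_{22}$ be these matrices for $B=\Delta,A_{22}$. Fix any $a_\Delta,a_{22}>0$ such that, for all vectors $v$,
\begin{equation}\label{eq:mono}
v^\top Q_\Delta\Delta v\ge a_\Delta\|v\|_{Q_\Delta}^2,\qquad
v^\top Q_{22}A_{22}v\ge a_{22}\|v\|_{Q_{22}}^2 .
\end{equation}
Both left sides equal $\|v\|^2/2$, so such numbers exist. \citet{kaledin} use these numbers through the contractions $\|\Id-\beta_k\Delta\|_{Q_\Delta}\le1-a_\Delta\beta_k$ and $\|\Id-\gamma_kA_{22}\|_{Q_{22}}\le1-a_{22}\gamma_k$. These imply \eqref{eq:mono} by the Cauchy--Schwarz inequality; see also Appendix~\ref{app:const}.

\begin{assum}
The step sizes are positive and nonincreasing, and for every $k\ge0$,
\[
\frac{\beta_k}{\gamma_k}\le\kappa,\qquad
\frac{\beta_k}{\beta_{k+1}}\vee\frac{\gamma_k}{\gamma_{k+1}}\le1+\frac{a_\Delta}{16}\beta_{k+1}.
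\]
\end{assum}

With the convention $1/0=\infty$, define
\begin{equation}\label{eq:kappa}
\bar\kappa:=\frac{a_{22}\,a_\Delta}{4\|\Delta\|_{Q_\Delta}\|A_{12}\|_{Q_{22},Q_\Delta}\|A_{22}^{-1}A_{21}\|_{Q_\Delta,Q_{22}}}\wedge\frac{a_{22}}{a_\Delta},
\qquad
\Pi_k:=\prod_{\ell=0}^{k-1}\Big(1-\frac{a_\Delta}{4}\beta_\ell\Big).
\end{equation}
A \emph{constant} will mean a positive number determined by $A_{ij},b_i,a_\Delta,a_{22}$ and the noise bounds in force. Constants never depend on $k$, on the step sizes or on the initial condition.

\paragraph{Martingale Noise} The first theorem concerns any process of the form \eqref{eq:sa} whose noise satisfies the following conditions for every $k\ge0$.

\begin{assum}
$\Ek[V_{k+1}]=0$ and $\Ek[W_{k+1}]=0$.
\end{assum}

\begin{assum}
With $S_k:=1+\|\E[\theta_k\theta_k^\top]\|+\|\E[w_kw_k^\top]\|$ and fixed numbers $m_V,m_W$,
\[
\|\E[V_{k+1}V_{k+1}^\top]\|\le m_VS_k,\qquad \|\E[W_{k+1}W_{k+1}^\top]\|\le m_WS_k .
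\]
\end{assum}

\begin{theorem}\label{th:mtg}
Let A1--A4 hold with $\kappa\le\bar\kappa$. There are constants $\bar\gamma,C$ such that, if $\gamma_0\le\bar\gamma$, then for all $k\ge0$,
\[
\E\|\ttheta_k\|^2\le C(\Pi_k\Vz+\beta_k),\qquad
\E\|\hw_k\|^2\le C(\Pi_k\Vz+\gamma_k).
\]
\end{theorem}

\paragraph{Markovian Noise} Now consider \eqref{eq:scheme}, where the chain has kernel $\MK$ and an arbitrary initial law. Thus $\Ek[f(X_{k+1})]=\MK f(X_k)$ for bounded measurable $f$.

\begin{assumb}
$\MK$ is irreducible and aperiodic, with exactly one invariant law.
\end{assumb}

\begin{assumb}
For $i,j\in\{1,2\}$, the Poisson equations
\[
\widehat b_i-\MK\widehat b_i=\widetilde b_i-b_i,\qquad
\widehat A_{ij}-\MK\widehat A_{ij}=\widetilde A_{ij}-A_{ij}
\]
have measurable solutions $\widehat b_i,\widehat A_{ij}$.
\end{assumb}

\begin{assumb}
These solutions satisfy $\sup_x\|\widehat b_i(x)\|\le\overline{\rm b}$ and $\sup_x\|\widehat A_{ij}(x)\|\le\overline{\rm A}$.
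\end{assumb}

\begin{assumb}
For some $\rho_0$ and all $k\ge0$, $\gamma_k^2\le\rho_0\beta_{k+1}$.
\end{assumb}

\begin{theorem}\label{th:markov}
Let A1--A2 and B1--B3 hold with $\kappa\le\bar\kappa$. There are constants $\bar\gamma,C$ such that, if $\gamma_0\le\bar\gamma$, then for all $k\ge0$,
\begin{equation}\label{eq:main}
\E\|\ttheta_k\|^2\le C(\Pi_k\Vz+\beta_k+\gamma_k^2),\qquad
\E\|\hw_k\|^2\le C(\Pi_k\Vz+\gamma_k).
\end{equation}
If B4 also holds, then $\E\|\ttheta_k\|^2\le C\{\Pi_k\Vz+(1+\rho_0)\beta_k\}$.
\end{theorem}

\paragraph{Relation to the Original Statements} These are Theorems 1 and 2 of \citet{kaledin}, with a few small gains. One of the inequalities in their A2 is dropped, and B4 is needed only for the last sentence of Theorem~\ref{th:markov}. Their Markovian transient term $(1+\Vz)\prod_{\ell<k}(1-a_\Delta\beta_\ell/8)$ is replaced by the smaller $\Pi_k\Vz$. Their whole range of step size ratios is covered: with norms as in \eqref{eq:kappa}, their upper limit is
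\[
\kappa_\infty=\Big(\frac{a_{22}/2}{\|A_{12}\|\|A_{22}^{-1}A_{21}\|+a_\Delta/2}\cdot\frac{a_\Delta/2}{\|\Delta\|+a_\Delta/2}\Big)\wedge\frac{a_{22}}{4a_\Delta}\le\bar\kappa .
\]

As in the original, the ceiling $\bar\gamma$ and the factor $C$ are functions of the problem data produced by the proof. We do not compare their numerical values with the original formulas (see Appendix~\ref{app:const}). If $\gamma_k\to0$ and $a_\Delta\beta_0\le1$, the ceiling can be removed by letting $C$ depend on the schedule. Indeed, one restarts at the first $n$ with $\gamma_n\le\bar\gamma$, noting that the mean square errors up to time $n$ are $\mathcal O(1+\Vz)$ and that $\Pi_k\le\beta_k/\beta_0$ by A2. The asymptotic expansion in Section 4 of \citet{kaledin} is a separate result, which we do not revisit.

\paragraph{Comparison to Related Works} \citet{kaledin} triangularize the system with the recursively defined matrices of \citet{kt}, and then solve coupled convolution inequalities for three covariance matrices. For Markovian noise they split each iterate in two and estimate the pieces separately. \citet{butyrin} use the same triangularization to bound higher moments, and \citet{haque} identify the leading terms of the three covariances; both treat polynomial step sizes. For constant step sizes, \citet{kwon} work directly with $(\ttheta_k,\hw_k)$, using a potential that contains the nuclear norm of the cross-covariance. The form $\beta+\gamma^2$ of the slow bound is due to them, up to logarithmic factors. The Lyapunov argument of \citet{chandak} covers nonlinear maps, but bounds the slow error only by $\mathcal O(\gamma_k)$.

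The cancellation that we use is known. \citet{mp} substitute the fast increment into the slow recursion and improve preliminary almost sure bounds. \citet{sarkar} combine this substitution with summation by parts to obtain finite time bounds for martingale noise and polynomial step sizes. They treat a triangular model, and coupled models under assumed moment bounds. Our variable $u_k$ is a variant of the auxiliary sequence of \citet{han}, who take the decoupled mean square rates as given and prove a functional central limit theorem. Two further devices are classical: taking the maximum of two Lyapunov functions under a small-gain condition \citep{jmw}, and correcting for Markovian noise through the Poisson equation or a perturbed iterate \citep{bmp,ky}. Our contribution is to arrange these ideas so that the coupled problem, with multiplicative Markovian noise and general step sizes, follows from one-step scalar inequalities.

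\section{Convergence Analysis}\label{sec:proof}

Throughout, A1--A2 hold with $\kappa\le\bar\kappa$, and $C$ is a constant that may change from line to line. We take $\gamma_0\le1\wedge a_{22}^{-1}$, so that $a_\Delta\beta_k\le a_{22}\gamma_k\le1$. Put
\[
G:=A_{22}^{-1}A_{21},\quad H:=A_{12}A_{22}^{-1},\quad \kappa_k:=\frac{\beta_k}{\gamma_k},\quad
z_k:=\begin{pmatrix}\theta_k-\theta^\star\\ w_k-w^\star\end{pmatrix},\quad
\xi_{k+1}:=\begin{pmatrix}V_{k+1}\\ W_{k+1}\end{pmatrix}.
\]
By A2, both $\beta_k/\beta_{k+1}$ and $\gamma_k/\gamma_{k+1}$ lie in $[1,1+a_\Delta\beta_k/16]$. Hence
\begin{equation}\label{eq:ratios}
\Big|\frac{\beta_{k+1}}{\beta_k}-1\Big|\vee\Big|\frac{\gamma_{k+1}}{\gamma_k}-1\Big|\vee\Big|\frac{\kappa_k}{\kappa_{k+1}}-1\Big|\le\frac{a_\Delta\beta_k}{16}.
\end{equation}
Substituting $\hw_k=w_k-w^\star+G\ttheta_k$ in \eqref{eq:sa} gives the following form of the scheme.

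\begin{observation}\label{obs}
For every $k\ge0$,
\begin{equation}\label{eq:incr}
\ttheta_{k+1}-\ttheta_k=-\beta_k(\Delta\ttheta_k+A_{12}\hw_k-V_{k+1}),\qquad
w_{k+1}-w_k=-\gamma_k(A_{22}\hw_k-W_{k+1}).
\end{equation}
\end{observation}

We choose norms in which the two errors are weakly coupled. Let $|\cdot|$ denote $\|\cdot\|_{Q_\Delta}$ on the slow space, $t\|\cdot\|_{Q_{22}}$ on the fast space, and the induced operator norms. Neither \eqref{eq:mono} nor the product $|A_{12}||G|$ is affected by $t>0$. Choose $t$ so that $|A_{12}|=\frac23a_\Delta$. Then \eqref{eq:kappa} gives $\bar\kappa|G||\Delta|\le\frac38a_{22}$. (If $A_{12}=0$, take $t$ small enough for this last inequality.) Since $a_\Delta\le|\Delta|$ and $\frac53\cdot\frac38<\frac23$, we obtain
\begin{equation}\label{eq:gain}
|A_{12}|\le\tfrac23a_\Delta,\qquad \kappa_k|G|\,(|\Delta|+|A_{12}|)\le\tfrac23a_{22}.
\end{equation}
Write $\langle\cdot,\cdot\rangle$ for the corresponding inner products, and $\nl{e}:=(\E|e|^2)^{1/2}$. We need two elementary lemmas.

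\begin{lemma}\label{lem:step}
Let $(B,\lambda)$ be $(\Delta,a_\Delta)$ or $(A_{22},a_{22})$. Let $e,\zeta$ be square integrable, with $e$ being $\mathcal F_k$-measurable, and let $e'=e-\eta(Be-\zeta)$ for a number $\eta>0$. Then
\[
\nl{e'}^2\le(1-\lambda\eta)\nl{e}^2+\frac{\eta}{\lambda}\nl{\Ek\zeta}^2+\eta^2\nl{Be-\zeta}^2 .
\]
\end{lemma}

\begin{proof}
Expand the square. We have $\langle e,Be\rangle\ge\lambda|e|^2$ by \eqref{eq:mono}, and
$2\E\langle e,\zeta\rangle=2\E\langle e,\Ek\zeta\rangle\le\lambda\nl{e}^2+\lambda^{-1}\nl{\Ek\zeta}^2$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $R_k$ be a fixed nonnegative linear combination of $\Pi_k,\beta_k,\gamma_k,\gamma_k^2$. Suppose that $p_0\le2R_0$ and that, for every $k$,
\[
p_{k+1}\le(1-h_k)p_k+h_kR_k\quad\text{for some }h_k\in[a_\Delta\beta_k/2,\,1].
\]
Then $p_k\le2R_k$ for all $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:ratios} and the definition of $\Pi_k$, we have $R_{k+1}\ge(1-a_\Delta\beta_k/4)R_k$. So $p_k\le2R_k$ implies $p_{k+1}\le2(1-h_k/2)R_k\le2R_{k+1}$.
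\end{proof}

\subsection{Proof of Theorem~\ref{th:mtg}}

In this subsection, $(\theta_k,w_k)$ is any adapted solution of \eqref{eq:sa} such that, for a constant $\sigma$, a fixed $\tau\in\{0,1\}$ and all $k$,
\begin{equation}\tag{N}\label{eq:N}
\E\|\xi_{k+1}\|^2\le\sigma(1+\E\|z_k\|^2),\qquad
\E\|\Ek\xi_{k+1}\|^2\le\tau\sigma\gamma_k^2(1+\E\|z_k\|^2).
\end{equation}
Assumptions A3--A4 imply \eqref{eq:N} with $\tau=0$, because $\|\E[vv^\top]\|\le\E\|v\|^2\le d\,\|\E[vv^\top]\|$ for a random vector $v$ in $\R^d$. The case $\tau=1$ will serve for Markovian noise. Define
\[
M_k:=\nl{\ttheta_k}^2\vee\nl{\hw_k}^2 .
\]
By equivalence of norms, $C^{-1}M_k\le\E\|z_k\|^2\le CM_k$. These quantities are finite by \eqref{eq:N} and induction.

\paragraph{Step 1: Bounding $M_k$} We first prove the rate $\gamma_k$ for both errors.

\begin{proposition}\label{prop:crude}
Under \eqref{eq:N}, there are constants $\bar\gamma,C$ such that $\gamma_0\le\bar\gamma$ implies $M_k\le C(\Pi_k\Vz+\gamma_k)$ for all $k$.
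\end{proposition}

\begin{proof}
By Observation~\ref{obs}, the updates of $\ttheta_k$ and of $\hw_k=w_k-w^\star+G\ttheta_k$ both have the form in Lemma~\ref{lem:step}:
\[
\begin{array}{c|c|c|c|l}
e&e'&\eta&(B,\lambda)&\zeta\\ \hline
\rule{0pt}{13pt}\ttheta_k&\ttheta_{k+1}&\beta_k&(\Delta,a_\Delta)&-A_{12}\hw_k+V_{k+1}\\[2pt]
\hw_k&\hw_{k+1}&\gamma_k&(A_{22},a_{22})&-\kappa_kG(\Delta\ttheta_k+A_{12}\hw_k)+\kappa_kGV_{k+1}+W_{k+1}
\end{array}
\]
In either row, \eqref{eq:gain} bounds the coupling term and \eqref{eq:N} bounds the noise, so
\[
\nl{\Ek\zeta}\le\tfrac23\lambda M_k^{1/2}+C\gamma_k(1+M_k)^{1/2},\qquad
\nl{Be-\zeta}^2\le C(1+M_k).
\]
Since $\lambda\eta\le1$, $\eta\le C\gamma_k$ and $\gamma_k\le1$, Lemma~\ref{lem:step} gives a constant $C_\star$ such that, in both rows,
\[
\nl{e'}^2\le\big(1-\lambda\eta+\tfrac49\lambda\eta\big)M_k+C_\star\lambda\eta\,\gamma_k(1+M_k).
\]
Let $\gamma_0\le1/(18C_\star)$, and put $h_k:=\lambda\eta/2$ for a row that attains the maximum $M_{k+1}$. Then $h_k\in[a_\Delta\beta_k/2,1]$. As $\frac49+\frac1{18}=\frac12$,
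\[
M_{k+1}\le(1-h_k)M_k+2C_\star h_k\gamma_k .
\]
Apply Lemma~\ref{lem:compare} with $R_k=\Pi_kM_0+2C_\star\gamma_k$, and use $M_0\le C\Vz$.
\end{proof}

\paragraph{Step 2: Bounding $\ttheta_k$} The fast error enters both increments in \eqref{eq:incr}, so a combination of them eliminates it. No further restriction on the step sizes is needed.

\begin{proposition}\label{prop:slow}
In the setting of Proposition~\ref{prop:crude}, $\nl{\ttheta_k}^2\le C(\Pi_k\Vz+\beta_k+\tau\gamma_k^2)$ for all $k$.
\end{proposition}

\begin{proof}
Set
\[
R_k:=\Pi_k\Vz+\beta_k+\tau\gamma_k^2,\qquad
\delta_k:=\kappa_kH(w_k-w^\star),\qquad
u_k:=\ttheta_k-\delta_k .
\]
Since $\kappa_k^2\gamma_k\le\bar\kappa\beta_k$, Proposition~\ref{prop:crude} yields
\begin{equation}\label{eq:delta}
\nl{\delta_k}^2\le C\kappa_k^2(\Pi_k\Vz+\gamma_k)\le CR_k .
\end{equation}
It remains to bound $u_k$. Subtract $\kappa_kH$ times the second identity in \eqref{eq:incr} from the first. Because $\kappa_k\gamma_kHA_{22}=\beta_kA_{12}$, the terms in $\hw_k$ cancel:
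\[
\ttheta_{k+1}-\kappa_kH(w_{k+1}-w^\star)=u_k-\beta_k(\Delta\ttheta_k-V_{k+1}+HW_{k+1}).
\]
By \eqref{eq:ratios}, $\kappa_k/\kappa_{k+1}=1+\beta_k\nu_k$ with $|\nu_k|\le a_\Delta/16$. The left side is therefore $u_{k+1}-\beta_k\nu_k\delta_{k+1}$, and
\[
u_{k+1}=u_k-\beta_k(\Delta u_k-\zeta),\qquad
\zeta:=V_{k+1}-HW_{k+1}-\Delta\delta_k+\nu_k\delta_{k+1}.
\]
Proposition~\ref{prop:crude} gives $1+M_k\le C(1+\Pi_k\Vz)$. Using \eqref{eq:N}, \eqref{eq:delta} and $R_{k+1}\le R_k$, we find
\begin{align*}
\nl{\Ek\zeta}^2&\le C\{\tau\gamma_k^2(1+M_k)+R_k\}\le CR_k,\\
\beta_k\nl{\Delta u_k-\zeta}^2&\le C\beta_k(1+M_k+R_k)\le CR_k .
\end{align*}
Lemma~\ref{lem:step} now shows that
\[
\nl{u_{k+1}}^2\le(1-a_\Delta\beta_k)\nl{u_k}^2+a_\Delta\beta_k\,CR_k .
\]
Also $\nl{u_0}^2\le CR_0$. Lemma~\ref{lem:compare}, with $h_k=a_\Delta\beta_k$, gives $\nl{u_k}^2\le CR_k$.
\end{proof}

Propositions~\ref{prop:crude} and \ref{prop:slow} with $\tau=0$ prove Theorem~\ref{th:mtg}.

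\subsection{Proof of Theorem~\ref{th:markov}}

Let $A$, $\widehat A(x)$ and $\widehat b(x)$ have the blocks $A_{ij}$, $\widehat A_{ij}(x)$ and $\widehat b_i(x)$. Let $z^\star$ be the vector obtained by stacking $\theta^\star$ and $w^\star$, and put
\[
D_k:=\operatorname{diag}(\beta_k\Id,\gamma_k\Id),\qquad
g(x,z):=\widehat b(x)-\widehat A(x)(z^\star+z).
\]
With $\MK$ acting on the first argument of $g$, B2 turns \eqref{eq:scheme} into
\begin{equation}\label{eq:stack}
z_{k+1}=z_k-D_k(Az_k-\xi_{k+1}),\qquad
\xi_{k+1}=g(X_{k+1},z_k)-\MK g(X_{k+1},z_k).
\end{equation}
By B3, both $g$ and $\MK g$ are bounded by $C(1+\|z\|)$ and are $C$-Lipschitz in $z$, uniformly in $x$.

\paragraph{Step 1: Shifting the Iterates} Define the adapted sequences
\[
\psi_k:=\MK g(X_k,z_k),\qquad \bar z_k:=z_k+D_k\psi_k .
\]
The shifted process solves the same recursion with an almost unbiased noise.

\begin{proposition}\label{prop:shift}
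Assume B2--B3. If $\gamma_0$ is at most a suitable constant, then
\[
\bar z_{k+1}=\bar z_k-D_k(A\bar z_k-\bar\xi_{k+1}),
\]
where $(\bar z_k,\bar\xi_{k+1})$ satisfies \eqref{eq:N} with $\tau=1$. Moreover,
\begin{equation}\label{eq:close}
\|\bar z_k-z_k\|\le C\gamma_k\big(1+\min\{\|z_k\|,\|\bar z_k\|\}\big).
\end{equation}
\end{proposition}

\begin{proof}
Substitution in \eqref{eq:stack} gives the recursion, with $\bar\xi_{k+1}=\{g(X_{k+1},z_k)-\psi_k\}+r_{k+1}$ and
\[
r_{k+1}:=\MK g(X_{k+1},z_{k+1})-\MK g(X_{k+1},z_k)+AD_k\psi_k+(D_k^{-1}D_{k+1}-\Id)\psi_{k+1}.
\]
The term in braces has norm at most $C(1+\|z_k\|)$, and its conditional mean given $\mathcal F_k$ is zero by the Markov property. Next, $\|D_k\|\le C\gamma_k$, so \eqref{eq:stack} gives $\|z_{k+1}-z_k\|\le C\gamma_k(1+\|z_k\|)$. By \eqref{eq:ratios}, also $\|D_k^{-1}D_{k+1}-\Id\|\le C\gamma_k$. Hence, for a constant $C_0$,
\[
\|r_{k+1}\|+\|\bar z_k-z_k\|\le C_0\gamma_k(1+\|z_k\|).
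\]
If $\gamma_0\le1/(2C_0)$, this implies $1+\|z_k\|\le2(1+\|\bar z_k\|)$. Both \eqref{eq:close} and \eqref{eq:N} follow, the latter because $\Ek\bar\xi_{k+1}=\Ek r_{k+1}$.
\end{proof}

\paragraph{Step 2: Undoing the Shift} Propositions~\ref{prop:crude} and \ref{prop:slow} apply to the process $z^\star+\bar z_k$, with $\tau=1$. By \eqref{eq:close}, its initial error satisfies $\overline{\rm V}_0:=\E\|\bar z_0\|^2\le C(\Vz+\gamma_0^2)$. Since $\Pi_k\gamma_0^2\le\gamma_k^2$ by \eqref{eq:ratios},
\[
\Pi_k\overline{\rm V}_0\le C(\Pi_k\Vz+\gamma_k^2).
\]
Thus the shifted process satisfies both bounds in \eqref{eq:main}. By \eqref{eq:close} and Proposition~\ref{prop:crude},
\[
\E\|\bar z_k-z_k\|^2\le C\gamma_k^2(1+\Pi_k\overline{\rm V}_0)\le C(\Pi_k\Vz+\gamma_k^2).
\]
As $\ttheta_k$ and $\hw_k$ are fixed linear functions of $z_k$, \eqref{eq:main} holds for the original process too. Finally, B4 gives $\gamma_k^2\le\rho_0\beta_{k+1}\le\rho_0\beta_k$. This proves Theorem~\ref{th:markov}. \qed

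\section{Conclusions}

The decoupled rates of linear two-timescale SA follow from a common $\mathcal O(\gamma_k)$ bound and one algebraic cancellation. Proving the common bound first is what keeps the argument short: it controls the multiplicative noise and every remainder left by the cancellation, so there is no system of inequalities to solve. The noise is used only through \eqref{eq:N}, and the same bounds hold for any other noise model that meets this condition.

\appendix

\section{Two Constants in the Original Statements}\label{app:const}

Two formulas in \citet{kaledin} appear to contain misprints and cannot be carried over literally. Nothing in this appendix is used in the proofs above.

\paragraph{The Contraction Rates} The printed values of $a_\Delta$ and $a_{22}$ have the form $1/(2\|Q\|^2)$. Condition \eqref{eq:mono} is equivalent to $a\le1/(2\|Q\|)$, so our theorems cover the printed values whenever $\|Q\|\ge1$. When $\|Q\|<1$, the contraction claimed for these values is false, and the conclusion can fail too.

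For an example, take scalars $A_{11}=A_{22}=100$, $A_{12}=1$, $A_{21}=b_1=b_2=0$, with no noise and $(\theta_0,w_0)=(1,0)$. The printed rates equal $2\cdot10^4$. They allow $\beta_k=10^{-3}/(k+k_0)$ and $\gamma_k=\beta_k/\kappa_\infty$ for large $k_0$. But then $\theta_k^2$ is of order $k^{-1/5}$, while the stated bound is of order $k^{-1}$. The later paper of \citet{butyrin} uses $1/(4\|Q\|)$, which always satisfies \eqref{eq:mono}.

\paragraph{The Step Size Ceiling} In the printed ceiling $\gamma_\infty^{\sf mtg}$, the roles of $m_V$ and $m_W$ are interchanged. If $m_V=0$, its limit as $\kappa\to0$ is positive and independent of $m_W$. However, the recursion $w_{k+1}=(1-\gamma A_{22}\pm\gamma\sqrt{m_W})w_k$, with independent fair signs, diverges in mean square once $\gamma^2m_W>1$. We therefore read the original theorems as asserting their bounds below a ceiling determined by the problem data, which is what Theorems~\ref{th:mtg} and \ref{th:markov} prove.

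\end{document}
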